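# The Exact Minimax Constant for Linear Bandits with Changing Action Sets, Attained by an Interpretable Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Mukherjee, Zhu and Kveton proved that their interpretable algorithm CODE has regret $O(d\sqrt n\log n)$ in $d$-dimensional linear bandits with changing action sets. The optimal order is known to be $d\sqrt{n\log n}$. We determine the leading constant. For every $d\ge2$, the minimax regret with large, adaptively chosen action sets is
$$(1+o(1))\,(d-1)\sqrt{n\log(n/d^2)}\qquad\text{as } n/d^2\to\infty,$$
uniformly in $d$. The upper bound is attained by S-CODE, a polynomial-time algorithm that takes only plausible actions and has model error $\widetilde O(d^2)$. The lower bound applies to all algorithms. As $d\to\infty$, it also holds for action sets that are fixed in advance.

## 1. Introduction

In a *linear bandit*, a learner repeatedly selects a feature vector and observes a noisy linear reward. In applications such as recommendation, the available vectors differ from round to round and may depend on earlier outcomes.

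Mukherjee, Zhu and Kveton (2023) call an algorithm for this problem *interpretable* if it accurately estimates the rewards of the actions that could still be optimal. Their algorithm CODE takes the most uncertain of these plausible actions. Their main theorem bounds its regret by $\widetilde O(d\sqrt n)$, and the explicit bound has order $d\sqrt n\log n$. Other work narrows the optimal regret from both sides:

- Regret $O(d\sqrt{n\log n})$ is achievable by algorithms that come with no guarantee of interpretability (Foster et al., 2020; Zhang, 2022).
- Regret $\Omega(d\sqrt{n\log n})$ is unavoidable for long horizons (Li et al., 2019).

These results leave open the asymptotic value of the minimax regret. They also leave open whether an interpretable algorithm can reach it. We settle both questions.

- We give an algorithm, S-CODE, whose regret is at most $(d-1)\sqrt{n\log(n/d^2)}$ plus lower-order terms. It takes only plausible actions, and its model error is polylogarithmic in $n$ (Theorem 1).
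- We prove a lower bound with the same leading term in every dimension $d\ge2$ (Theorem 2).
- We show that this leading term remains optimal for oblivious action sets as $d\to\infty$ (Theorem 3).

Section 2 gives the setting and Section 3 the design principles. Section 4 explains the constant in a special case. Section 5 presents the algorithm and the theorems, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Problem Formulation

In round $t\in[n]$, the environment presents a nonempty set $\mathcal A_t\subset\mathbb R^d$ of at most $K$ actions. This set may depend on the past and on the unknown parameter $\theta_*$. The learner takes $A_t\in\mathcal A_t$ and observes $Y_t=\langle A_t,\theta_*\rangle+\eta_t$. The noise is $1$-sub-Gaussian given the past, $\mathcal A_t$ and $A_t$. We write $\mathbb E_t$ for expectation given the past and $\mathcal A_t$.

We assume $\|a\|\le1$ and $\|\theta_*\|\le S$, with $S>0$ and $n$ known. A bound $\|a\|\le L$ reduces to this case, with $LS$ in place of $S$. If $A_t^*$ is an optimal action in $\mathcal A_t$, the regret is
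$$R_n=\mathbb E\sum_{t=1}^n\langle A_t^*-A_t,\theta_*\rangle .$$
Let $R_n^*(d,K)$ be its minimax value. Let $R_n^{\rm ob}(d,K)\le R_n^*(d,K)$ be the minimax value when the action sets are *oblivious*, that is, fixed before play.

Throughout, $d\ge2$, $\|x\|_V^2=x^\top Vx$, and
$$m=d-1,\qquad N=n/d^2,\qquad \Lambda=\log N .$$
We assume $N\ge N_0$ for a sufficiently large $N_0$. **The threshold $N_0$ and all constants in $O(\cdot)$ depend only on $S$.** The $m\times d$ matrix $P$ deletes the first coordinate.

We use two results of Abbasi-Yadkori et al. (2011, Theorem 2 and Lemmas 10–11). Let $V_t=vI_p+\sum_{s<t}x_sx_s^\top$, where $v\ge1$, $x_s\in\mathbb R^p$ and $\|x_s\|\le1$.

**(F1)** We have $\sum_{t\le n}\|x_t\|^2_{V_t^{-1}}\le2\log\det(V_{n+1}/v)\le2p\log(1+n/(pv))$.

**(F2)** Take $x_s=A_s$ and $\hat\theta_t=V_t^{-1}\sum_{s<t}A_sY_s$. With probability at least $1-\delta$, for all $t$,
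$$\|\hat\theta_t-\theta_*\|_{V_t}\le\sqrt{2\log(1/\delta)+\log\det(V_t/v)}+\sqrt v\,S .$$

## 3. Sharp Exploration via Constrained Optimal Design

Define $V_t$ and $\hat\theta_t$ as in (F2) with $v=d$, and put $\beta=(2+S)^2d\Lambda$. The confidence width and the largest lower confidence bound are
$$c_t(a)=\sqrt\beta\,\|a\|_{V_t^{-1}},\qquad \ell_t=\max_{a\in\mathcal A_t}\big(\langle a,\hat\theta_t\rangle-c_t(a)\big).$$
As in CODE, the plausible set is
$$\tilde{\mathcal A}_t=\{a\in\mathcal A_t:\langle a,\hat\theta_t\rangle+c_t(a)\ge\ell_t\}.$$
Let $\bar c_t=\max_{a\in\tilde{\mathcal A}_t}c_t(a)$ and $\omega=d\Lambda^2/\sqrt n$. S-CODE distinguishes two kinds of rounds.

**(1) Wide Rounds ($\bar c_t>\omega$).** It takes a plausible action of width $\bar c_t$, as CODE does. These rounds contribute only $O(d\sqrt n)$ regret.

**(2) Narrow Rounds ($\bar c_t\le\omega$).** It samples from a reward-weighted $D$-optimal design on $\tilde{\mathcal A}_t$. All plausible actions now have nearly equal rewards, so a small error in the *scale* of $\theta_*$ barely affects their comparison. We can therefore guess one coordinate from a small grid and explore only the other $d-1$.

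### 3.1 Explainability Metric

The model error of Mukherjee et al. (2023) is
$$Q_n=\sum_{t=1}^n\max_{a\in\tilde{\mathcal A}_t}\langle a,\hat\theta_t-\theta_*\rangle^2 .$$
Call round $t$ *good* if $\|\hat\theta_s-\theta_*\|_{V_s}^2\le\beta$ for all $s\le t$. Let $\mathcal T$ be the set of good narrow rounds. Whether $t\in\mathcal T$ is determined before $A_t$ is drawn.

**Lemma 1 (Plausible Actions).** *Whatever is played in narrow rounds, the following hold.*

1. *In a good round, $A_t^*\in\tilde{\mathcal A}_t$, and $|\langle a,\theta_*\rangle-\ell_t|\le2\bar c_t$ for all $a\in\tilde{\mathcal A}_t$.*
2. *The rounds outside $\mathcal T$ contribute $O(d\sqrt n)$ to $R_n$.*
3. *With probability at least $1-1/N$, $Q_n=O(d^2\Lambda^4)$.*

*Proof.* In a good round, every mean lies in its confidence interval. Hence the upper confidence bound of $A_t^*$ is at least $\ell_t$. The interval of a plausible action also contains $\ell_t$, which proves claim 1.

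By (F1) and (F2), all rounds are good with probability at least $1-1/N$. Rounds that are not good therefore cost at most $2Sn/N=O(d\sqrt n)$. By (F1),
$$\sum_{t\text{ wide}}\bar c_t^2\le\sum_tc_t(A_t)^2\le4\beta d\Lambda .$$
A good wide round costs at most $4\bar c_t\le4\bar c_t^2/\omega$. These costs sum to at most $16\beta d\Lambda/\omega=O(d\sqrt n)$, which proves claim 2.

If all rounds are good, then $Q_n\le\sum_t\bar c_t^2\le4\beta d\Lambda+n\omega^2=O(d^2\Lambda^4)$. ∎

For CODE with these widths, the same argument gives $Q_n=O(d^2\Lambda^2)$. Our bound on the model error is larger by a factor $\Lambda^2$.

### 3.2 Related Works

The closest algorithm is SquareCB.Lin (Foster et al., 2020), whose log-determinant barrier we adopt. Their Lemma 2 is the model for our Lemma 3 and already has the right numerical constants, but in dimension $d$. What is new in our upper bound is the removal of one dimension from both exploration and estimation, together with control of $Q_n$. At $d=2$, that dimension accounts for a factor of two.

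Several other components are borrowed:

- The estimator is an online Newton step (Hazan et al., 2007) on centered actions (Krishnamurthy et al., 2018).
- Guesses are combined as in EXP4 (Auer et al., 2002), using linear reward estimates with a leverage bonus (Bartlett et al., 2008). Jin (2026) aggregates optimistic predictors in a related way.
- The function $1+x+x^2/2$ in the weight update is from Catoni (2012).

The closest lower bound is that of Li et al. (2019), who obtain the factor $\sqrt{\log n}$ from actions of geometrically growing scale. We combine this idea with a Gaussian prior on a curved action set, as in Rusmevichientong and Tsitsiklis (2010). Our comparison action is the posterior score, as in the van Trees inequality (Gill and Levit, 1995).

Restricted action sets have different rates. A fixed set admits $O(d\sqrt n)$ regret (Wang, 2026). For small $K$, the dependence on $d$ improves, both for oblivious sets (Li et al., 2019) and for adaptive ones (Jin, 2026). We study the bound that is uniform in $K$, as in the theorem for CODE. We know of no earlier determination of its constant.

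## 4. One Known Coordinate: A Warm-Up

This section is motivation only. Suppose that the first coordinate of $\theta_*$ is known, and let $e_t$ be the estimation error in the other $m$ coordinates.

A log-determinant design with barrier weight $\gamma$ and covariance $D_t$ has per-round regret at most $\gamma m+\|e_t\|_{D_t}^2/(4\gamma)$. Online regression keeps $\sum_t\|e_t\|_{D_t}^2$ at about $m\Lambda$. The best choice of $\gamma$ gives
$$\min_{\gamma>0}\Big(n\gamma m+\frac{m\Lambda}{4\gamma}\Big)=m\sqrt{n\Lambda}.$$

Without the known coordinate, both occurrences of $m$ become $d$. However, all positive multiples of $\theta_*$ rank the actions identically. It is thus enough to know the first coordinate of some multiple close to $\theta_*$. The next section learns such a coordinate at lower-order cost.

## 5. Linear Bandits

Let $\kappa=1/(d\Lambda^2)$. The guesses for the first coordinate are
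$$\mathcal G=\{0\}\cup\big\{\pm S(1-\kappa)^j:\ j=0,1,\dots,\lceil\kappa^{-1}\log(1+S\sqrt n)\rceil\big\}.$$
Since $\log n=\Lambda+2\log d$, their number is $M=O(d^{5/4}\Lambda^3)$. Set $\psi(x)=1+x+x^2/2>0$ and
$$\gamma=\tfrac12\sqrt{\Lambda/n},\qquad\lambda=d\sqrt\Lambda,\qquad\zeta=\frac4{\sqrt n},\qquad\alpha=\Lambda^{-2},\qquad\rho=\sqrt{\frac{\log M}{dn}} .$$

**Algorithm 1: S-CODE (scale-guessing CODE).** Start with $W_1=\lambda I_m$. For each $g\in\mathcal G$, set $\theta_1^g=(g,0,\dots,0)$ and $w_1(g)=1$. In a wide round, take a widest plausible action and leave these variables unchanged. In a narrow round, do the following.

1. Set $p_t=w_t/\sum_gw_t(g)$ and $q_t=(1-\alpha)p_t+\alpha/M$.

2. Choose a distribution $\pi^g_t$ on $\tilde{\mathcal A}_t$ for each $g$. Write $\bar a_t^g$ for its mean and $H_t^g$ for the covariance of $Pa$ under it. Put
$$D_t=\frac{W_t}{n\Lambda}+\sum_gq_t(g)H_t^g,\qquad b_t^g=\gamma\operatorname{tr}(D_t^{-1}H_t^g).$$
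The distributions must satisfy, for all $g\in\mathcal G$ and $a\in\tilde{\mathcal A}_t$,
$$\langle a-\bar a_t^g,\theta_t^g\rangle+\gamma\|P(a-\bar a_t^g)\|^2_{D_t^{-1}}\le b_t^g+\zeta.\tag{1}$$

3. Draw $A_t$ from $\sum_gq_t(g)\pi_t^g$. Let $\bar a_t$ and $C_t$ be the mean and covariance of this mixture, and let $C_t^+$ be the pseudoinverse. Observe $Y_t$ and form
$$\xi_t=(A_t-\bar a_t)(Y_t-\ell_t),\qquad\hat\Delta_t^g=(\bar a_t^g-\bar a_t)^\top C_t^+\xi_t,\qquad s_t^g=\|\bar a_t^g-\bar a_t\|^2_{C_t^+}.$$

4. Set $W_{t+1}=W_t+PC_tP^\top$, and for each $g$,
$$\theta_{t+1}^g=\theta_t^g+P^\top W_{t+1}^{-1}P(\xi_t-C_t\theta_t^g),\qquad w_{t+1}(g)=w_t(g)\,\psi(\rho\hat\Delta_t^g)\,e^{\rho b_t^g+\rho^2s_t^g}.$$

Appendix A.1 shows that (1) is feasible and can be solved in polynomial time.

### 5.1 Regret Analysis

**Theorem 1.** *For every $d\ge2$, every $K$ and every $n\ge N_0d^2$, S-CODE satisfies*
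$$R_n\le(d-1)\sqrt{n\Lambda}+O\big(d\sqrt n+\sqrt{dn\log\Lambda}\big).$$
*It takes only plausible actions and uses $\operatorname{poly}(n,d,K)$ arithmetic operations. With probability at least $1-d^2/n$, its model error is $Q_n=O(d^2\Lambda^4)$.*

The remainder is an $O(\sqrt{\log\Lambda/\Lambda})$ fraction of the first term, uniformly in $d$.

**Proof of Theorem 1.** We first identify a suitable guess.

**Lemma 2 (Scale Guess).** *There is a nonrandom $\tilde\theta$, with $\|\tilde\theta\|\le S$ and first coordinate $g_*\in\mathcal G$, such that*
$$|\langle a-a',\theta_*-\tilde\theta\rangle|\le\zeta\qquad\text{for all }t\in\mathcal T\text{ and }a,a'\in\tilde{\mathcal A}_t .$$

*Proof.* If $|\theta_{*,1}|\le n^{-1/2}$, replace this coordinate by $0$. Otherwise some $g_*\in\mathcal G$ satisfies $g_*/\theta_{*,1}\in[1-\kappa,1]$, and we take $\tilde\theta=(g_*/\theta_{*,1})\theta_*$. Lemma 1 gives $|\langle a-a',\theta_*\rangle|\le4\omega$, and $4\kappa\omega=\zeta$. ∎

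The first coordinate of $\theta_t^{g_*}$ always equals $g_*$. Hence $\theta_t^{g_*}-\tilde\theta=P^\top e_t$ for some $e_t\in\mathbb R^m$. Let $\Delta_t^g=\langle\bar a_t^g-\bar a_t,\theta_*\rangle$.

**Lemma 3 (Per-Round Regret).** *For $t\in\mathcal T$,*
$$\mathbb E_t\langle A_t^*-A_t,\theta_*\rangle\le\Delta_t^{g_*}+b_t^{g_*}+\frac{\|e_t\|_{D_t}^2}{4\gamma}+2\zeta .$$

*Proof.* Put $x=A_t^*-\bar a_t^{g_*}$. The left side equals $\Delta_t^{g_*}+\langle x,\theta_*\rangle$. Since $A_t^*$ is plausible, Lemma 2 and Young's inequality give
$$\langle x,\theta_*\rangle\le\zeta+\langle x,\theta_t^{g_*}\rangle-\langle Px,e_t\rangle\le\zeta+\langle x,\theta_t^{g_*}\rangle+\gamma\|Px\|_{D_t^{-1}}^2+\frac{\|e_t\|_{D_t}^2}{4\gamma}.$$
Now apply (1). ∎

The next two lemmas are proved in Appendices A.2 and A.3.

**Lemma 4 (Estimation).** $\ \mathbb E\sum_{t\in\mathcal T}\|e_t\|_{D_t}^2\le m\Lambda+O(d\sqrt\Lambda)$.

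**Lemma 5 (Aggregation).** $\ \mathbb E\sum_{t\in\mathcal T}(\Delta_t^{g_*}+b_t^{g_*})\le n\gamma m+O(d\sqrt n+\sqrt{dn\log\Lambda})$.

Sum Lemma 3 over $\mathcal T$, and bound the other rounds by Lemma 1. The leading terms are $n\gamma m$ and $m\Lambda/(4\gamma)$, and each equals $\frac m2\sqrt{n\Lambda}$. The terms $2n\zeta$ and $O(d\sqrt\Lambda/\gamma)$ are $O(d\sqrt n)$. This proves the regret bound. The claim about $Q_n$ is part of Lemma 1. ∎

### 5.2 Lower Bounds

Both lower bounds hold already for standard Gaussian noise.

**Theorem 2.** *For every $d\ge2$, every $K$ and every $n\ge N_0d^2$,*
$$R_n^*(d,K)\ge(d-1)\sqrt{n\Lambda}\,\Big(1-O\Big(K^{-1/(2m)}+\frac{\log\Lambda}\Lambda\Big)\Big).$$

**Theorem 3.** *Under the same conditions,*
$$R_n^{\rm ob}(d,K)\ge(d-1)\sqrt{n\Lambda}\,\Big(1-O\Big(d^{-1/5}+K^{-1/(2m)}+\frac{\log\Lambda}\Lambda\Big)\Big).$$

Combining them with Theorem 1 gives the exact asymptotics.

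**Corollary 4.** *Suppose that $n/d^2\to\infty$ and $K^{1/d}\to\infty$, where $d\ge2$ may be fixed or vary. Then*
$$\frac{R_n^*(d,K)}{(d-1)\sqrt{n\log(n/d^2)}}\longrightarrow1 .$$
*If also $d\to\infty$, the same limit holds for $R_n^{\rm ob}(d,K)$.*

For fixed $d$, the number of actions may grow arbitrarily slowly.

**Proof Sketch of Theorems 2 and 3.** The actions lie on a paraboloid that flattens geometrically over time. In Theorem 2, it is centered at the posterior mean, so the greedy action reveals nothing. Gaining precision then has an exact price in regret, and so does lacking it. The two prices add up to about $m\sqrt{\Lambda/n}$ per round or more.

In Theorem 3, the center is computed from independent side observations. The greedy action is now informative, but essentially in only $o(d)$ directions at a time, and we project those out. Appendix B gives the full proofs.

## 6. Conclusions and Future Work

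With large adaptive action sets, the minimax regret is asymptotically $(d-1)\sqrt{n\log(n/d^2)}$. Restricting play to plausible actions and requiring polylogarithmic model error does not increase this leading term.

The result is asymptotic. We have not optimized $N_0$, and we make no claim about performance at practical horizons. Three questions remain open: the constant for oblivious sets in fixed dimension, the constant for small $K$, and the constant when the horizon is unknown.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- P. Bartlett, V. Dani, T. Hayes, S. Kakade, A. Rakhlin, A. Tewari. High-probability regret bounds for bandit online linear optimization. COLT, 2008.
- O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. Ann. Inst. H. Poincaré Probab. Statist., 2012.
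- D. Foster, C. Gentile, M. Mohri, J. Zimmert. Adapting to misspecification in contextual bandits. NeurIPS, 2020; arXiv:2107.05745.
- R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1995.
- E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.
- M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. ICML, 2013.
- T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
- A. Krishnamurthy, Z. S. Wu, V. Syrgkanis. Semiparametric contextual bandits. ICML, 2018.
- Y. Li, Y. Wang, Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. COLT, 2019.
- S. Mukherjee, R. Zhu, B. Kveton. Efficient and interpretable bandit algorithms. arXiv:2310.14751, 2023.
- P. Rusmevichientong, J. Tsitsiklis. Linearly parameterized bandits. Math. Oper. Res., 2010.
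- K. Wang. Arm elimination is optimal for linear bandits. arXiv:2612.23457, 2026.
- T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. SIAM J. Math. Data Sci., 2022.

## Appendix A. Upper Bound Proofs

### A.1 Computing the Design

Maximize
$$F=\sum_gq_t(g)\langle\bar a_t^g,\theta_t^g\rangle+\gamma\log\det D_t$$
over $(\pi_t^g)_g$, which ranges over a product of simplices. Covariance is concave in the distribution for the semidefinite order, and $\log\det$ is concave and increasing. Thus $F$ is concave.

Move $\pi_t^g$ toward the point mass at $a$. The derivative of $H_t^g$ is $P(a-\bar a_t^g)(a-\bar a_t^g)^\top P^\top-H_t^g$, so the derivative of $F$ is
$$q_t(g)\Big[\langle a-\bar a_t^g,\theta_t^g\rangle+\gamma\|P(a-\bar a_t^g)\|_{D_t^{-1}}^2-b_t^g\Big].$$
Any maximizer therefore satisfies (1).

For each $g$, the bracket has mean zero under $\pi_t^g$, so its maximum over $a$ is nonnegative. The Frank–Wolfe duality gap is the $q_t$-weighted sum of these maxima. A gap of at most $\zeta\alpha/M$ thus implies (1).

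Since $D_t\succeq I/(n\Lambda)$ and $\|a\|\le1$, second derivatives of $F$ along feasible segments are bounded by some $C_F=O(n^2\Lambda^2)$. Among $k$ Frank–Wolfe iterates, one has gap $O(C_F/k)$ (Jaggi, 2013, Theorem 2). Polynomially many iterations therefore suffice.

### A.2 Proof of Lemma 4

**Step 1 (Moments).** In this proof and the next, freeze $W_t$, $\theta_t^g$ and $w_t$ from the first round that is not good. Their values on $\mathcal T$ are unaffected, and they now change only in rounds of $\mathcal T$.

Let $t\in\mathcal T$. By Lemma 1, $\mathbb E_t[(Y_t-\ell_t)^2\mid A_t]\le1+4\omega^2$. Since $A_t-\bar a_t$ is centered,
$$\mathbb E_t\xi_t=C_t\theta_*,\qquad\mathbb E_t\xi_t\xi_t^\top\preceq(1+4\omega^2)C_t,\qquad\text{where }\omega^2=\Lambda^4/N.\tag{2}$$
We also have $\operatorname{tr}C_t\le1$. The law of total covariance gives
$$\sum_gq_t(g)H_t^g\preceq PC_tP^\top,\qquad\sum_gq_t(g)(\bar a_t^g-\bar a_t)(\bar a_t^g-\bar a_t)^\top\preceq C_t.\tag{3}$$

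**Step 2 (One Update).** Put
$$X_t=\|e_t\|_{W_t}^2,\qquad z_t=\|P^\top e_t\|_{C_t},\qquad y_t=P(\xi_t-C_t\theta_t^{g_*}).$$
For $t\in\mathcal T$ we have $e_{t+1}=e_t+W_{t+1}^{-1}y_t$, and so
$$X_{t+1}=X_t+z_t^2+2\langle e_t,y_t\rangle+\|y_t\|^2_{W_{t+1}^{-1}}.$$
The matrix $W_{t+1}$ is known before $A_t$ is drawn.

By (2), $\mathbb E_ty_t=PC_t(\theta_*-\tilde\theta-P^\top e_t)$. Lemma 2 gives $\|\theta_*-\tilde\theta\|_{C_t}\le\zeta$. Using $C_t\preceq I$ and $W_{t+1}\succeq\lambda I$, we obtain
$$\langle e_t,\mathbb E_ty_t\rangle\le z_t\zeta-z_t^2,\qquad\|\mathbb E_ty_t\|_{W_{t+1}^{-1}}^2\le(z_t+\zeta)^2/\lambda .$$
By (2) and the inequality $1-x\le-\log x$, applied to eigenvalues,
$$\mathbb E_t\|y_t-\mathbb E_ty_t\|_{W_{t+1}^{-1}}^2\le(1+4\omega^2)\operatorname{tr}(I-W_{t+1}^{-1}W_t)\le(1+4\omega^2)\log\frac{\det W_{t+1}}{\det W_t}.$$
Together with $2z_t\zeta\le z_t^2/\lambda+\lambda\zeta^2$, these bounds yield
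$$\mathbb E_tX_{t+1}\le X_t-\Big(1-\frac3\lambda\Big)z_t^2+2\lambda\zeta^2+(1+4\omega^2)\log\frac{\det W_{t+1}}{\det W_t}.$$

**Step 3 (Summation).** We have $X_1\le\lambda S^2$ and $n\zeta^2=16$. Since $\operatorname{tr}C_t\le1$,
$$\log\det(W_{n+1}/\lambda)\le m\log\Big(1+\frac n{m\lambda}\Big)\le m\Lambda .$$
Let $\Gamma=(1+4\omega^2)m\Lambda+(S^2+32)\lambda$. Telescoping gives $\mathbb EX_t\le\Gamma$ for all $t$, and $\mathbb E\sum_{t\in\mathcal T}z_t^2\le\Gamma/(1-3/\lambda)$.

By (3), $\|e_t\|_{D_t}^2\le z_t^2+X_t/(n\Lambda)$. The sum in the lemma is therefore at most
$$\frac\Gamma{1-3/\lambda}+\frac\Gamma\Lambda=m\Lambda+O(d\sqrt\Lambda).\qquad∎$$

### A.3 Proof of Lemma 5

**Step 1 (Moments).** Fix $t\in\mathcal T$ and drop the index $t$ where convenient. By (3), $\bar a^g-\bar a$ lies in the range of $C$. Hence (2) gives
$$\mathbb E_t\hat\Delta^g=\Delta^g,\qquad\mathbb E_t(\hat\Delta^g)^2\le2s^g .$$
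Lemma 1 gives $|\Delta^g|\le4\omega$. The definitions and (3) give
$$\sum_gq(g)\Delta^g=0,\qquad\sum_gq(g)b^g\le\gamma m,\qquad\sum_gq(g)s^g\le d,\tag{4}$$
where $b^g,s^g\ge0$. Put $\Phi=\gamma m+2\rho d$.

**Step 2 (Weight of the Correct Guess).** Since $\psi(x)\psi(-x)=1+x^4/4\ge1$, we have
$$\log\psi(x)\ge-\log\psi(-x)\ge x-x^2/2 .$$
Therefore
$$\mathbb E_t\log\frac{w_{t+1}(g_*)}{w_t(g_*)}\ge\rho(\Delta^{g_*}+b^{g_*}).\tag{5}$$

**Step 3 (Total Weight).** Let $f^g=\rho(\Delta^g+b^g+2\rho s^g)$. From $\mathbb E_t\psi(\rho\hat\Delta^g)\le\exp(\rho\Delta^g+\rho^2s^g)$ we get $\mathbb E_tw_{t+1}(g)\le w_t(g)e^{f^g}$.

As $\log M=O(\sqrt d\,\Lambda)$, we have $\rho\Phi=O(d^{3/4}\Lambda/n)$ and $\rho\omega=O(d^{3/4}\Lambda^{5/2}/n)$. By (4) and $q(g)\ge\alpha/M$,
$$|f^g|\le4\rho\omega+\rho\Phi M/\alpha=O(\Lambda^6/N).$$
This is at most $\alpha$ when $N\ge N_0$. Hence $e^{f^g}\le1+f^g+\alpha|f^g|$.

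The first identity in (4) implies $\sum_gp(g)\Delta^g\le8\alpha\omega$. Also $p\le q/(1-\alpha)$. By Jensen's inequality,
$$\mathbb E_t\log\frac{\sum_gw_{t+1}(g)}{\sum_gw_t(g)}\le\sum_gp(g)(f^g+\alpha|f^g|)\le\rho\Big(12\alpha\omega+\frac{1+\alpha}{1-\alpha}\Phi\Big).\tag{6}$$

**Step 4 (Comparison).** Sum (5) and (6) over $\mathcal T$, and use $w_{n+1}(g_*)\le\sum_gw_{n+1}(g)$. This gives
$$\mathbb E\sum_{t\in\mathcal T}(\Delta_t^{g_*}+b_t^{g_*})\le\frac{\log M}\rho+12n\alpha\omega+\frac{1+\alpha}{1-\alpha}\,n(\gamma m+2\rho d).$$
Here $n\alpha\omega=d\sqrt n$ and $\alpha n\gamma m\le d\sqrt n$. Finally,
$$\frac{\log M}\rho=n\rho d=\sqrt{dn\log M}=O\big(d\sqrt n+\sqrt{dn\log\Lambda}\big).\qquad∎$$

## Appendix B. Lower Bound Proofs

Symbols introduced in this appendix are local to it. We repeatedly use that a centered Gaussian vector $G$ satisfies $\mathbb E\|G\|^4\le3(\mathbb E\|G\|^2)^2$.

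### B.1 The Common Construction

**Step 1 (Definitions).** Let $B=\min\{\Lambda,(K^{1/m}/13)^{1/2}\}$. We may assume $B\ge2$, because otherwise both theorems are trivial for a suitable constant. Put
$$\Lambda'=\Lambda-14\log\Lambda,\qquad r=\sqrt{\Lambda'/n},\qquad\epsilon=rm,\qquad k_t=\epsilon\Lambda^9(1+r^2)^t\quad(t\ge0).$$
Then $\epsilon^2\le\Lambda/N$, and $k_t\epsilon\le\Lambda^{-4}$ for $t\le n$. Moreover,
$$n\epsilon=m\sqrt{n\Lambda}\,\Big(1-O\Big(\frac{\log\Lambda}\Lambda\Big)\Big),\qquad\frac1{k_{t-1}}-\frac1{k_t}=\frac{r^2}{k_t}.\tag{7}$$

**Step 2 (Action Sets).** Define
$$\mathcal X_t=\big\{\sqrt{k_tr/B}\;z:\ z\in\mathbb Z^m,\ \|z\|^2\le4mB^4\big\}.$$
The unit cubes around these $z$ lie in a ball of radius $3\sqrt mB^2$. Comparing volumes gives $|\mathcal X_t|\le(3\sqrt{2\pi e}\,B^2)^m\le K$. Each $x\in\mathcal X_t$ satisfies $\|x\|^2\le4k_t\epsilon B^3\le4/\Lambda$.

Let $\theta_*=(S/2,u)$ with $u\sim\mathcal N(0,I_m/v_1)$, where $v_1\ge m\Lambda^8$ is specified later. Given a center $\nu_t\in\mathbb R^m$, the environment offers the actions
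$$\Big(-\frac2S\Big(\langle x,\nu_t\rangle+\frac{\|x\|^2}{2k_t}\Big),\ x\Big),\qquad x\in\mathcal X_t .$$
Their mean rewards are
$$f_t(x)=\langle x,u-\nu_t\rangle-\frac{\|x\|^2}{2k_t}.$$
Write $x_t=PA_t$, $f_t^*=\max_{\mathcal X_t}f_t\ge0$, and $\mathrm{Reg}=\sum_t(f_t^*-f_t(x_t))$.

**Step 3 (Rounding).** For every $x\in\mathbb R^m$,
$$\|x\|^2\le2k_t\epsilon B^3\quad\Longrightarrow\quad f_t^*\ge f_t(x)-\frac\epsilon{8B}.\tag{8}$$
To see this, round each coordinate of $x$ at random, without bias, to a neighboring lattice value. The result lies in $\mathcal X_t$, because $\sqrt{2m}B^2+\sqrt m\le2\sqrt mB^2$. Its total variance is at most $mk_tr/(4B)$. The expected loss in $f_t$ is this variance divided by $2k_t$.

**Step 4 (Norm Constraints).** If $\|u\|\le S/2$, then $\|\theta_*\|\le S$. If $\|\nu_t\|\le S/2$, every action has norm at most $2\|x\|+4\epsilon B^3/S\le1$. Let $\mathcal B$ be the event that one of these conditions fails in some round. Extend the learner arbitrarily to action sets that violate the norm bound.

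In both constructions below, $(\nu_1,\dots,\nu_n,u)$ is a martingale. Doob's inequality gives
$$\mathbb P(\mathcal B)\le4\,\mathbb E\|u\|^2/S^2=O(\Lambda^{-8}).$$

For each $u$ with $\|u\|\le S/2$, we get an admissible environment by offering only $\{0\}$ from the first round with $\|\nu_t\|>S/2$ onward. Its regret is nonnegative, and it equals $\mathrm{Reg}$ outside $\mathcal B$. So for any random variable $\Xi\le\mathrm{Reg}$, the learner's worst-case regret is at least
$$\mathbb E[\mathrm{Reg}\,\mathbf 1_{\mathcal B^c}]\ge\mathbb E\,\Xi-O(\Lambda^{-4})\,(\mathbb E\,\Xi^2)^{1/2}.\tag{9}$$

### B.2 Proof of Theorem 2

**Step 1 (Posterior).** Take $v_1=m\Lambda^8$. Let $\nu_t=\mu_t$, the posterior mean of $u$ before round $t$. The action sets are functions of the observed history, and $Y_t$ equals $\langle x_t,u\rangle+\eta_t$ plus a known number. The posterior is therefore $\mathcal N(\mu_t,\Sigma_t)$, with
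$$\Sigma_t^{-1}=v_1I+\sum_{s<t}x_sx_s^\top .$$

**Step 2 (Price of Gaining Precision).** Let $T_t=\operatorname{tr}\Sigma_t^{-1}$, so that $\|x_t\|^2=T_{t+1}-T_t$. Summation by parts and (7) give
$$\sum_t\frac{\|x_t\|^2}{2k_t}\ge\sum_t\frac{r^2T_t}{2k_t}-\frac{T_1}{2k_0},\qquad\frac{T_1}{2k_0}=\frac{n\epsilon}{2\Lambda\Lambda'} .$$
Hence
$$\mathrm{Reg}\ge\sum_t\Big(f_t^*+\frac{r^2T_t}{2k_t}\Big)-\sum_t\langle x_t,u-\mu_t\rangle-\frac{n\epsilon}{2\Lambda\Lambda'}.\tag{10}$$
The second sum has mean zero. By Cauchy–Schwarz and (F1), its second moment is at most
$$n\,\mathbb E\sum_t\|x_t\|_{\Sigma_t}^2\le2nm\Lambda=O(n^2\epsilon^2).$$

**Step 3 (Price of Lacking Precision).** We construct random variables $\Xi_t$ such that
$$f_t^*+\frac{r^2T_t}{2k_t}\ge\Xi_t-\frac\epsilon{8B},\qquad\mathbb E\,\Xi_t\ge\epsilon\big(1-\sqrt3B^{-3/2}\big),\qquad\mathbb E\,\Xi_t^2=O(\epsilon^2).\tag{11}$$
Condition on the history before round $t$. If $r^2T_t>2k_t\epsilon$, take $\Xi_t=\epsilon$.

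Otherwise, put
$$Z=\Sigma_t^{-1/2}(u-\mu_t)\sim\mathcal N(0,I_m),\qquad x^\circ=r\Sigma_t^{-1}(u-\mu_t).$$
Then $\langle x^\circ,u-\mu_t\rangle=r\|Z\|^2$. The conditional mean of $\|x^\circ\|^2$ is $r^2T_t\le2k_t\epsilon$. Let $J$ be the indicator of $\|x^\circ\|^2\le2k_t\epsilon B^3$, and take
$$\Xi_t=rJ\|Z\|^2-\frac{\|x^\circ\|^2-r^2T_t}{2k_t}.$$

The first claim in (11) follows from (8) when $J=1$, and from $f_t^*\ge0$ when $J=0$. By Markov's inequality, $J=0$ has conditional probability at most $B^{-3}$. By Cauchy–Schwarz, the conditional mean of $(1-J)\|Z\|^2$ is then at most $\sqrt3mB^{-3/2}$, which gives the second claim. The third follows from the Gaussian fourth-moment bound for $Z$ and $x^\circ$.

**Step 4 (Conclusion).** Substituting (11) into (10) gives a variable $\Xi\le\mathrm{Reg}$ with
$$\mathbb E\,\Xi\ge n\epsilon(1-O(1/B)),\qquad\mathbb E\,\Xi^2=O(n^2\epsilon^2).$$
Apply (9) and (7), and note that $1/B=O(K^{-1/(2m)}+1/\Lambda)$. ∎

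### B.3 Proof of Theorem 3

**Step 1 (Oblivious Centers).** Let $\delta=\max\{m^{-1/5},1/B\}$. We may assume $\delta\le1/2$, since otherwise the theorem is trivial. Split time into blocks of length $l=\lceil\delta^3/r^2\rceil$. As $r^2\le\Lambda^{-3}\le\delta^3$,
$$1+\delta^3\le(1+r^2)^l\le1+4\delta^3\le2,\qquad l\le2\delta^3n.\tag{12}$$
Let $\tau(t)$ be the first round of the block containing $t$, and set $v_t=\delta k_{\tau(t)}/r$. Then $v_1\ge m\Lambda^8$, and
$$k_tm/v_t\le2\epsilon/\delta,\qquad r^2mv_t/k_t\le\delta\epsilon.\tag{13}$$

For each block start $t>1$, draw a side observation $u+\mathcal N(0,I/(v_t-v_{t-1}))$ with independent noise. Let $\nu_t$ be the mean of $u$ given only the side observations with index at most $t$. Then $u-\nu_t\sim\mathcal N(0,I/v_t)$.

All centers can be drawn before play, so the environments in (9) are mixtures of oblivious ones. We reveal each side observation at the start of its block, which can only help the learner. The posterior is then $\mathcal N(\mu_t,\Sigma_t)$, with $\Sigma_t^{-1}=v_tI+\sum_{s<t}x_sx_s^\top$.

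**Step 2 (Reduction to Estimation).** Put $\hat u_t=\nu_t+x_t/k_t$ and $\chi_t=\frac{k_t}2\|u-\nu_t\|^2$. Completing the square gives
$$f_t(x_t)=\chi_t-\frac{k_t}2\|\hat u_t-u\|^2 .$$
Applying (8) to $x=k_t(u-\nu_t)$ gives
$$\chi_t\ge f_t^*\ge\chi_t\mathbf 1\{\chi_t\le\epsilon B^3\}-\frac\epsilon{8B}.$$

By (13), $\mathbb E\chi_t^2\le3\epsilon^2B^2$. Hence $\mathbb E[\chi_t\mathbf 1\{\chi_t>\epsilon B^3\}]\le3\epsilon/B$. The regret of round $t$ lies in $[0,4\epsilon B^3+2\chi_t]$, so $(\mathbb E\,\mathrm{Reg}^2)^{1/2}=O(n\epsilon\Lambda^3)$.

Let $\sigma_t=\mathbb E\operatorname{tr}\Sigma_t$ and $U_t=\mathbb E\|\hat u_t-\mu_t\|^2$, so that $\mathbb E\|\hat u_t-u\|^2=\sigma_t+U_t$. By (9) with $\Xi=\mathrm{Reg}$, the worst-case regret is at least
$$\sum_t\frac{k_t}2(\sigma_t+U_t)-O(n\epsilon/B).\tag{14}$$

**Step 3 (Removing the Greedy Directions).** Let $j=\lceil\delta^{-4}\rceil$. Let $\Pi_t$ be the projection onto the orthogonal complement of the vectors $\mu_{\tau(s)}-\nu_s$ with $\max(1,t-jl)\le s<t$. These vectors are constant within each block. Thus $\operatorname{tr}\Pi_t\ge m-j-1\ge(1-3\delta)m$.

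Decompose
$$x_s/k_s=(\hat u_s-\mu_s)+(\mu_s-\mu_{\tau(s)})+(\mu_{\tau(s)}-\nu_s).$$
The second term has mean square $\sigma_{\tau(s)}-\sigma_s$, by orthogonality of martingale increments. The third has mean square at most $m/v_s$, by Jensen's inequality, and $\Pi_t$ annihilates it unless $s<t-jl$. For $s<t$, it follows that
$$\mathbb E\|\Pi_tx_s\|^2\le k_s^2\Big[(1+\delta)U_s+\frac4\delta(\sigma_{\tau(s)}-\sigma_s)+\frac{4m}{\delta v_s}\mathbf 1\{s<t-jl\}\Big].\tag{15}$$

**Step 4 (Balancing).** For any $y>0$, expanding $\|\Sigma_t^{1/2}-y\Sigma_t^{-1/2}\Pi_t\|_F^2\ge0$ gives
$$\operatorname{tr}\Sigma_t\ge2y\operatorname{tr}\Pi_t-y^2\operatorname{tr}(\Pi_t\Sigma_t^{-1}\Pi_t).$$
Take $y=r/(k_t\sqrt{1+\delta})$. By (13),
$$\frac{k_t}2\sigma_t\ge\epsilon(1-O(\delta))-\frac{r^2}{2(1+\delta)k_t}\sum_{s<t}\mathbb E\|\Pi_tx_s\|^2 .$$
By (7), $\sum_{t>i}r^2/k_t\le1/k_i$ for every $i$. Summing over $t$ and using (15), we obtain
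$$\sum_t\frac{k_t}2(\sigma_t+U_t)\ge n\epsilon(1-O(\delta))-\frac2\delta\sum_sk_s(\sigma_{\tau(s)}-\sigma_s)-\frac2\delta(1+r^2)^{-jl}\sum_s\frac{k_sm}{v_s}.\tag{16}$$

**Step 5 (Error Terms).** By (12) and (13), the last term subtracted in (16) is at most $4n\epsilon\,\delta^{-2}e^{-1/(2\delta)}=O(\delta n\epsilon)$.

The sequence $\sigma_s$ is nonincreasing, so $\sigma_{\tau(s)}\le\sigma_{\max(1,s-l)}$. Also $\sigma_s\le m/v_s$. Shifting the index and using (12) and (13) gives
$$\sum_sk_s(\sigma_{\tau(s)}-\sigma_s)\le\sum_{s\le l}k_s\sigma_1+\sum_{s\le n}(k_{s+l}-k_s)\sigma_s\le\frac{2\epsilon}\delta(l+4\delta^3n)\le12\delta^2n\epsilon .$$
The right side of (16) is therefore at least $n\epsilon(1-O(\delta))$. Together with (14) and (7), this proves the theorem. ∎
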